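# Global Optimality of the Cruise-Climb for a Thrust-Limited Jet Model

Claude

*Autonomous unpublished manuscript*

**Abstract**: For a point-mass aircraft over a flat Earth in still air, this paper bounds the range of all flights, however unsteady, by means of a static inequality between forces and fuel flow. The tool is the focus of the ballistic parabola through the current state. For jets with a parabolic drag polar and power laws in speed for maximal thrust and consumption, the bound is evaluated in closed form. This needs a lower bound on the maximal lift-to-drag ratio $E$, namely $E\ge\sqrt5$ for speed-independent engines. Then no flight that regains its initial altitude and velocity exceeds the best Breguet range.

Suppose in addition that the engines perform best in an exponential stratosphere with thrust proportional to density, and that the jet can sustain the appropriate full-thrust cruise-climb there. Then this cruise-climb is the unique global range maximizer among all three-dimensional flights with the same initial state, fuel, final altitude and final velocity. Periodic cruise gains nothing. A turnpike estimate, an extension to speed limits, and a bound on the gain from unsteady flight for general aircraft are added.

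## 1 Introduction

The range of an aircraft is traditionally calculated from Breguet's formula and optimized over steady or quasi-steady flights [8, 12, 13]. Whether these flights can be beaten by unsteady ones has been debated since the early 1970s. The energy-state model [1, 14] has a nonconvex set of velocities [20], and chattering controls can improve on steady cruise [4, 5]. For the point-mass equations, the optimality of cruise was examined in [17], and Speyer [18] showed by a frequency test on the second variation that it can fail. Oscillating cruise trajectories were then computed and analyzed in many papers, e.g. [6, 11, 15].

Second variations and computed extremals can disprove global optimality, but they do not establish it. Positive results exist for reduced models. Examples are the optimal trajectories at constant speed without normal acceleration in [19], and the local turnpike property of speed at fixed altitude in [9]. We know of no earlier proof that a cruise is globally optimal for the full point-mass equations, or that Breguet's range bounds all unsteady flights of a jet.

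Our starting point is Schaback's quasi-steady analysis [16]. There, flight at maximal thrust tends to a climb at a constant angle, because a certain combination of thrust, consumption and density does not depend on altitude. We show that the same combination controls the range of arbitrary maneuvers, including dives, loops, turns and ballistic arcs.

Section 2 states the model, which has a flat Earth and no wind. Section 3 replaces the position of the aircraft by the focus of its ballistic parabola. This removes gravity from the equations and gives a range inequality for any aircraft. Section 4 evaluates it for jets with a parabolic polar and power-law engines, under a mild lower bound on the lift-to-drag ratio.

Section 5 contains the main result. If the best propulsion is found in an exponential stratosphere, and the appropriate cruise-climb can be flown there, it is the unique global optimum for its end conditions. Section 6 extends this to speed limits that leave the thrust limit active with a small margin. Section 7 bounds the gain from unsteady flight for other aircraft. Section 8 returns to [16] and corrects the speed used there at full thrust.

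Some ingredients are classical. Energy height goes back to [14], and osculating elements serve as state variables in the theory of orbital transfers [2]. Verification functions are treated in [10], and the passage from a dissipation inequality to a turnpike property in [3]. The best *steady* speed at a fixed engine setting is known as well [13].

## 2 Unsteady Flight

Let $\mathbf r\in\mathbb R^3$ be the *position*, $\mathbf k$ the upward unit vector, and $h=\mathbf k\cdot\mathbf r$ the *altitude*. With *velocity* $\mathbf v$, *speed* $V=|\mathbf v|$, *weight* $W>0$ and constant gravity $g$, the equations of motion are

$$
\dot{\mathbf r}=\mathbf v,\qquad \frac Wg\,\dot{\mathbf v}=\mathbf F-W\mathbf k,\qquad \dot W=-f. \tag{1}
$$

Here $\mathbf F$ is the sum of the aerodynamic and propulsive forces, and $f\ge0$ is the *fuel flow*. An *operating point* is a combination of altitude, velocity, forces and fuel flow that the aircraft can realize.

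A *flight* is an absolutely continuous solution of (1) on a finite interval $[t_0,t_1]$ that uses operating points almost everywhere and has $V>0$ for $t_0<t<t_1$. Its duration is free. We write $\Delta$ for final minus initial values, $d$ for the horizontal distance between the end points, and

$$
\ell=\ln\frac{W(t_0)}{W(t_1)}=\int_{t_0}^{t_1}\frac fW\,dt .
$$

If the *thrust* $T$ acts along the path, then

$$
\mathbf v\cdot\mathbf F=V(T-D),\qquad |\mathbf F|^2=(T-D)^2+L^2 \tag{2}
$$

with *drag* $D$ and *lift* $L\ge0$. The lift may point in any direction normal to $\mathbf v$. We call such an aircraft a *jet* if its operating points satisfy

$$
D\ge C_{D_0}qS+\frac{KL^2}{qS},\qquad 0\le T\le T_{\max},\qquad f\ge CT. \tag{3}
$$

Here $q=\frac12\rho(h)V^2$, the constants $S,C_{D_0},K$ are positive, and

$$
T_{\max}=\hat T(h)V^{-\nu},\qquad C=\hat C(h)V^{\mu},\qquad 0\le\mu<1,\quad \nu\ge-1 .
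$$

The density $\rho$ and the functions $\hat T,\hat C$ are positive. The inequalities in (3) leave room for wave drag, spoilers and fuel flow at idle. Further restrictions, such as the ground or a maximal lift coefficient, only remove competitors.

By (3) we have $L\le ED$, where

$$
E=\frac1{2\sqrt{KC_{D_0}}}
$$

is the *maximal lift-to-drag ratio*. Propulsion will enter through

$$
\alpha=\frac{1-\mu}{2+\nu},\qquad p=\frac{\alpha}{1+\alpha}\in\Big(0,\frac12\Big],\qquad 
\Lambda(h)=\frac1{\hat C(h)}\left(\frac{2\hat T(h)}{\rho(h)SC_{D_0}}\right)^{\alpha}.
$$

We require that $\Lambda:=\sup_h\Lambda(h)$, taken over all admissible altitudes, is finite.

The case of [16] is $\mu=\nu=0$, with $\alpha=1/2$ and $p=1/3$. For an exponential thrust law, $\Lambda(h)$ is then a constant multiple of $-T_{\max}'/(C\sqrt{\rho T_{\max}})$. This is the quantity proposed as a design parameter in [16, Section 5].

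## 3 Focus and Directrix

If $\mathbf F$ were switched off, the aircraft would follow a parabola. The directrix of this parabola lies at the *energy height* $h_e$, and its *focus* is the point $\mathbf z$, where

$$
h_e=h+\frac{V^2}{2g},\qquad 
\mathbf z=\mathbf r+\frac1g\Big((\mathbf k\cdot\mathbf v)\,\mathbf v-\frac{V^2}{2}\,\mathbf k\Big).
$$

When we differentiate along (1), the gravity terms cancel against $\dot h$ and $\dot{\mathbf r}$. What remains is

$$
W\dot h_e=\mathbf v\cdot\mathbf F,\qquad 
W\dot{\mathbf z}=(\mathbf k\cdot\mathbf F)\,\mathbf v+(\mathbf k\cdot\mathbf v)\,\mathbf F-(\mathbf v\cdot\mathbf F)\,\mathbf k. \tag{4}
$$

Squaring the second equation and comparing with the Gram determinant of $\mathbf k,\mathbf v,\mathbf F$ gives

$$
\begin{aligned}
W^2|\dot{\mathbf z}|^2&=(\mathbf k\cdot\mathbf F)^2V^2+(\mathbf k\cdot\mathbf v)^2|\mathbf F|^2+(\mathbf v\cdot\mathbf F)^2-2(\mathbf k\cdot\mathbf F)(\mathbf k\cdot\mathbf v)(\mathbf v\cdot\mathbf F)\\
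&=V^2|\mathbf F|^2-\det(\mathbf k,\mathbf v,\mathbf F)^2 .
\end{aligned} \tag{5}
$$

Thus the focus moves no faster than the speed times the load factor $|\mathbf F|/W$. If $\mathbf v$ and $\mathbf F$ lie in a vertical plane, we identify that plane with $\mathbb C$ such that $\mathbf k=i$. The second equation in (4) then reads

$$
W\dot{\mathbf z}=-i\,\mathbf v\,\mathbf F. \tag{6}
$$

We call a pair of real numbers $(\lambda,B)$ a *certificate* if all operating points satisfy

$$
V|\mathbf F|+\lambda\,\mathbf v\cdot\mathbf F\le Bf. \tag{7}
$$

This condition involves neither the weight nor any derivative. For a certificate and a unit vector $\mathbf e$, define the *deficit* of a flight as

$$
\delta=B\ell-\lambda\,\Delta h_e-\mathbf e\cdot\Delta\mathbf z .
$$

By (4),

$$
\delta=\int_{t_0}^{t_1}\Big[\big(Bf-V|\mathbf F|-\lambda\,\mathbf v\cdot\mathbf F\big)+\big(V|\mathbf F|-W\,\mathbf e\cdot\dot{\mathbf z}\big)\Big]\frac{dt}{W}. \tag{8}
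$$

The two terms in parentheses are nonnegative by (7) and (5). At constant velocity $\mathbf v=V\mathbf e$ we have $\mathbf F=W\mathbf k$ and $\dot{\mathbf z}=\mathbf v$, so the second one vanishes. Choosing $\mathbf e$ along $\Delta\mathbf z$ proves

**Theorem 1.** *If an aircraft has a certificate $(\lambda,B)$, each of its flights satisfies*

$$
|\Delta\mathbf z|+\lambda\,\Delta h_e\le B\ell .
$$

*Equality holds for any flight at constant velocity whose operating points give equality in (7).*

If $\Delta\mathbf v=0$, then $\Delta\mathbf z=\Delta\mathbf r$ and $\Delta h_e=\Delta h$. In that case the theorem bounds the distance between the end points with no correction term.

## 4 Range Bound for Jets

To find certificates, we describe an operating point with $T>0$ by

$$
\eta=\frac VC,\qquad s=\frac{C_{D_0}qS}{T},\qquad \zeta=\eta s,\qquad P=\eta\,\frac{T-D}{T},\qquad Q=\eta\,\frac LT .
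$$

In steady flight with $f=CT$, the lengths $P$ and $Q$ are the gains of altitude and distance per unit of $\ell$. For $T=D$, the length $Q$ is the Breguet factor $VL/(CD)$.

The engine laws give

$$
\eta=\Lambda(h)\Big(\frac{sT}{T_{\max}}\Big)^{\alpha}\le\Lambda s^\alpha,\qquad\text{hence}\qquad \eta\le\psi(\zeta):=\Lambda^{1-p}\zeta^p. \tag{9}
$$

Multiplied by $\eta/T$, the drag inequality becomes $\eta-P\ge\zeta+Q^2/(4E^2\zeta)$. Therefore

$$
Q^2\le4E^2\zeta(\eta-\zeta-P)\le4E^2G_P(\zeta),\qquad G_P(\zeta):=\zeta\big(\psi(\zeta)-\zeta-P\big). \tag{10}
$$

We maximize $G_P$ using a parameter $\sigma>0$ and the abbreviations

$$
\eta_\sigma=\Lambda\sigma^\alpha,\qquad \zeta_\sigma=\sigma\eta_\sigma,\qquad P_\sigma=\eta_\sigma(1+p-2\sigma).
$$

Note that $\psi(\zeta_\sigma)=\eta_\sigma$. The function $\psi(\zeta_\sigma)-\zeta_\sigma=\Lambda\sigma^\alpha(1-\sigma)$ has its unique maximum at $\sigma=p$. Thus (10) implies

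$$
P\le P_{\max}:=P_p=\Lambda p^\alpha(1-p).
$$

It also follows that $G_P(\zeta)<G_P(\zeta_p)$ for $0<\zeta<\zeta_p$ and $P\le P_{\max}$. For $\sigma\ge p$ we have

$$
G_P'(\zeta_\sigma)=P_\sigma-P,\qquad \frac{dP_\sigma}{d\zeta_\sigma}=-\frac\beta\sigma,\qquad \beta:=2\sigma-p(1+p)>0,
$$

and $P_\sigma$ decreases from $P_{\max}$ to $-\infty$. So $G_P$ has exactly one maximizer on $(0,\infty)$, namely the $\zeta_\sigma$ with $\sigma\ge p$ and $P_\sigma=P$. Consequently $Q\le\hat Q(P)$, where the decreasing function $\hat Q$ on $(-\infty,P_{\max}]$ is given by

$$
\hat Q(P_\sigma)=2E\,\eta_\sigma\sqrt{\sigma(\sigma-p)},\qquad \sigma\ge p. \tag{11}
$$

By (2), the left-hand side of (7) equals $CT\big(\sqrt{P^2+Q^2}+\lambda P\big)$. We therefore need straight lines above

$$
N(P):=\sqrt{P^2+\hat Q(P)^2},
$$

and we check when $N$ is concave. Put $M=N^2$ and $\omega=1+p-2\sigma$. At $P=P_\sigma$, the function $M$ and its derivatives with respect to $P$ are

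$$
M=\eta_\sigma^2\big(\omega^2+4E^2\sigma(\sigma-p)\big),\qquad 
M'=2P-4E^2\zeta_\sigma,\qquad 
M''=2+\frac{4E^2\sigma}{\beta}. \tag{12}
$$

We use the identities

$$
\beta-2(\sigma-p)=p(1-p),\qquad 4\beta(1-\sigma)+2\omega^2=2(1-p)(1+p-2p\sigma)
$$

to get

$$
\begin{aligned}
-4N^3N''=(M')^2-2MM''
&=\frac{4E^2\eta_\sigma^2\sigma}{\beta}\Big[4E^2\sigma\big(\beta-2(\sigma-p)\big)-4\beta(1-\sigma)-2\omega^2\Big]\\
&=\frac{8E^2\eta_\sigma^2\sigma(1-p)}{\beta}\Big[2p\sigma(1+E^2)-(1+p)\Big].
\end{aligned}
$$

The last bracket increases with $\sigma\ge p$. Hence $N$ is strictly concave on its whole domain if and only if

$$
1+E^2\ge\frac{1+p}{2p^2}. \tag{13}
$$

This means $E\ge\sqrt5$ for $\mu=\nu=0$, and $E\ge\sqrt{20}$ for a turbofan with $\mu=\nu=1/2$. The business jet used in [16] has $E\approx11.9$.

Assume (13), fix $\bar P\le P_{\max}$, and take the tangent to $N$ there:

$$
\lambda=-N'(\bar P),\qquad B=N(\bar P)+\lambda\bar P. \tag{14}
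$$

Concavity gives $B\ge N(0)>0$. By (11), $N(P)/P\to-\sqrt{1+E^2}$ as $P\to-\infty$, so strict concavity gives $\lambda>\sqrt{1+E^2}$. Operating points with $T>0$ now satisfy

$$
V|\mathbf F|+\lambda\,\mathbf v\cdot\mathbf F\le CT\big(N(P)+\lambda P\big)\le BCT\le Bf, \tag{15}
$$

and those with $T=0$ satisfy

$$
V|\mathbf F|+\lambda\,\mathbf v\cdot\mathbf F\le VD\big(\sqrt{1+E^2}-\lambda\big)<0. \tag{16}
$$

So (14) is a certificate.

All operating points have $\mathbf v\cdot\mathbf F\le P_{\max}f$, and thus $\Delta h_e\le P_{\max}\ell$ by (4). We may therefore apply Theorem 1 with $\bar P=\Delta h_e/\ell$. Since $|\Delta\mathbf z|^2=d^2+(\Delta h)^2$ when $\Delta\mathbf v=0$, we have proved

**Theorem 2.** *For a jet satisfying (13), every flight with $\ell>0$ has $\Delta h_e\le P_{\max}\ell$ and*

$$
|\Delta\mathbf z|\le\ell\,N(\Delta h_e/\ell).
$$

*If $\Delta\mathbf v=0$, then $d\le\ell\,\hat Q(\Delta h/\ell)$. If also $\Delta h\ge0$, then*

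$$
d\le\hat Q(0)\,\ell=\Lambda E\Big(\frac{1+p}{2}\Big)^{\alpha}\sqrt{1-p^2}\;\ln\frac{W(t_0)}{W(t_1)}. \tag{17}
$$

When equality is available in (3), $\hat Q(0)$ is the supremum of the Breguet factors of the aircraft. Breguet's formula is then an upper bound for all maneuvers with these end conditions, whatever the density profile.

## 5 Optimality of the Cruise-Climb

We now show that the bound $d\le\ell\,\hat Q(\Delta h/\ell)$ is attained. Besides (13), we make two assumptions.

**(A)** There is a layer of altitudes in which $\rho$ is proportional to $e^{-h/H}$ for some $H>0$, the ratio $\hat T/\rho$ and the function $\hat C$ are constant, and $\Lambda(h)=\Lambda$.

**(B)** We have $H<P_{\max}$, and the operating points of the flight constructed below are available, with no drag or fuel flow in excess of the lower bounds in (3).

The layer in (A) is the usual model of the stratosphere. For $\mu=\nu=0$, it may be continued downwards by laws $\hat T\sim\rho^a$ and $\hat C\sim\rho^b$ with $a\le1+2b$, because these keep $\Lambda(h)\le\Lambda$. Competing flights may leave the layer. The inequality in (B) is harmless in practice, since $P_{\max}$ is typically several hundred kilometers.

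Let $\sigma_*>p$ solve $P_{\sigma_*}=H$, and put

$$
\eta_*=\eta_{\sigma_*},\qquad Q_*=\hat Q(H),\qquad N_*=N(H),\qquad \sin\gamma_*=\frac H{N_*},\qquad\cos\gamma_*=\frac{Q_*}{N_*}.
$$

Within the layer there is one speed $V_*$, independent of altitude, at which full thrust gives $s=\sigma_*$. By (9), it also gives $\eta=\eta_*$. The *cruise-climb* is the straight flight at speed $V_*$ and angle $\gamma_*$, with unbanked lift and

$$
T=T_{\max},\qquad W=\frac{N_*}{\eta_*}\,T_{\max},\qquad L=W\cos\gamma_* .
$$

The middle equation assigns an altitude to each weight.

This is an exact solution of (1). Indeed, $Q=Q_*$ and equality in (10) give $P=H$. Hence $T-D=W\sin\gamma_*$ and $\mathbf F=W\mathbf k$. Since $W$ is proportional to $\rho$, we also get

$$
\dot W=-\frac{WV_*\sin\gamma_*}{H}=-\frac{WV_*}{N_*}=-CT .
$$

A segment with logarithmic weight ratio $\ell_*$ gains the altitude $H\ell_*$ and covers the distance $Q_*\ell_*$.

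For the rest of this section we use the certificate (14) with $\bar P=H$. We first identify the operating points that nearly give equality in (7).

**Lemma.** *Consider a sequence of operating points with $f>0$ along which $(V|\mathbf F|+\lambda\,\mathbf v\cdot\mathbf F)/f\to B$. Then eventually $T>0$, and*

$$
Y:=\Big(P,\,Q,\,\eta,\,s,\,\frac T{T_{\max}},\,\frac{CT}f\Big)\longrightarrow Y_*:=(H,\,Q_*,\,\eta_*,\,\sigma_*,\,1,\,1).
$$

*Proof.* Points with $T=0$ are excluded by (16). Dividing (15) by $f$ shows that $CT/f\to1$, and that both $N(P)+\lambda P$ and $\sqrt{P^2+Q^2}+\lambda P$ tend to $B$. Strict concavity gives $P\to H$, and then $Q\to Q_*$.

By (10), the values of $\zeta$ stay bounded, and each of their limit points maximizes $G_H$. So $\zeta\to\zeta_{\sigma_*}$. The outer terms in (10) now have the same limit, which forces $\eta\to\eta_*$ and $s\to\sigma_*$. Finally, (9) gives $T/T_{\max}\to1$. ∎

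Now compare a segment of the cruise-climb with any flight that has

$$
\Delta\mathbf v=0,\qquad \Delta h\ge H\ell_*,\qquad \ell\le\ell_*. \tag{18}
$$

Let $\mathbf e$ have the elevation $\gamma_*$ and the azimuth of $\Delta\mathbf r$, or any azimuth if $d=0$. The deficit of the flight is

$$
\delta=B\ell-(\lambda+\sin\gamma_*)\Delta h-d\cos\gamma_* .
$$

Because $B=Q_*\cos\gamma_*+(\lambda+\sin\gamma_*)H$, this can be rewritten as

$$
(Q_*\ell_*-d)\cos\gamma_*=\delta+B(\ell_*-\ell)+(\lambda+\sin\gamma_*)(\Delta h-H\ell_*).
$$

All terms on the right are nonnegative, so $d\le Q_*\ell_*$.

Suppose that $d=Q_*\ell_*$, and that the flight starts with the position, velocity and weight of the segment. Then $\delta=0$, and both terms in (8) vanish almost everywhere.

For the first term, (16) gives $T>0$, and the Lemma applied to a constant sequence gives $Y=Y_*$. In particular, the angle between $\mathbf v$ and $\mathbf F$ is $\pi/2-\gamma_*$.

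For the second term, (5) shows that $\mathbf v$ and $\mathbf F$ span a vertical plane and that $\dot{\mathbf z}$ is a positive multiple of $\mathbf e$. By (4), this plane contains $\mathbf e$. Write $\mathbf e=e^{i\gamma_*}$ and $\mathbf v=Ve^{i\gamma}$ in it. Taking arguments in (6) gives

$$
2\gamma\pm\Big(\frac\pi2-\gamma_*\Big)-\frac\pi2\equiv\gamma_*\pmod{2\pi}.
$$

The plus sign yields $\mathbf v/V=\pm\mathbf e$, and the minus sign yields $\mathbf v/V=\pm\mathbf k$.

Since $\mathbf v/V$ is continuous, it is constant. It starts with elevation $\gamma_*$, so it equals $\mathbf e$. The flight therefore follows the same line as the segment, up to the same end point. On this line, $Y=Y_*$ fixes speed, thrust, lift and fuel flow. This proves the main result.

**Theorem 3.** *Let a jet satisfy (13), (A) and (B), and take a segment of the cruise-climb within the layer, with $\ell_*>0$. Every flight satisfying (18) has*

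$$
d\le Q_*\ell_* .
$$

*Among those that start in the initial state of the segment, only the segment itself gives equality.*

The Lemma also describes good flights between other end states. For each neighborhood $\mathcal U$ of $Y_*$ it provides a $c>0$ such that

$$
Bf-V|\mathbf F|-\lambda\,\mathbf v\cdot\mathbf F\ge cf
$$

whenever $T=0$ or $Y\notin\mathcal U$. Inserting this into (8) proves a turnpike estimate.

**Theorem 4.** *Let a jet satisfy (13), (A) and (B). For each neighborhood $\mathcal U$ of $Y_*$ there is a $c>0$ such that every flight, with any choice of $\mathbf e$ in its deficit, satisfies*

$$
\int_{\{T=0\ \text{or}\ Y\notin\mathcal U\}}\frac fW\,dt\le\frac\delta c .
$$

To apply it, suppose that a mission can be flown as an entry maneuver, a cruise-climb in direction $\mathbf e$, and an exit maneuver. Deficits are additive, and the middle part contributes zero. Any flight with the same initial state, the same final position and velocity, and no more fuel therefore has $\delta\le\delta_{\rm entry}+\delta_{\rm exit}$.

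Thus the two end maneuvers alone bound the part of $\ell$ that such a flight can spend away from the cruise values of throttle, $V/C$ and lift coefficient $C_L=C_{D_0}Q/(\eta s)$.

## 6 Limited Speed

Transport aircraft often reach a Mach limit before they reach $V_*$. We model this by the additional restriction

$$
V/C\le\eta_m=\Lambda m^\alpha\quad\text{at all altitudes},\qquad 0<m<\sigma_*. \tag{19}
$$

Within the layer, this is a fixed speed limit, and $m$ is the ratio of zero-lift drag to maximal thrust at that speed. For $m\le1/2$, the aircraft can cruise level at the limit with $L/D=E$. For $m>1/2$, it lacks the thrust to do so. We treat the slightly stronger condition

$$
m\ge\frac{1+E^2}{1+2E^2}=\frac12+\frac1{2+4E^2}. \tag{20}
$$

Replace $\psi$ by $\min(\psi,\eta_m)$ in (10), and define $\hat Q$, $N$ and $M$ from the new maximum of $G_P$. Put $P_c=\eta_m(1-2m)$, so that $P_c<0<H<P_m$.

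For $P\ge P_m$, the old maximizer is admissible and nothing changes. For $P_c\le P\le P_m$, the derivative $G_P'$ is positive between $\zeta_p$ and $\zeta_m$. Beyond $\zeta_m$ it equals $\eta_m-2\zeta-P<0$. So $\zeta_m$ is the unique maximizer, and

$$
M=P^2+4E^2\zeta_m(\eta_m-\zeta_m-P),
$$

$$
(M')^2-2MM''=16E^2\eta_m^2\,m\big((1+E^2)m-1\big)>0 .
$$

By (12), $M'$ is continuous at $P_m$. Hence $N$ is strictly concave on $[P_c,P_{\max}]$. By (20), its tangent (14) at $H$ has

$$
\lambda>-N'(0)=E\sqrt{\frac m{1-m}}\ge\sqrt{1+E^2}.
$$

This gives (16), and it gives (15) for $P\ge P_c$.

For $P\le P_c$, (10) and (19) imply $Q\le E(\eta_m-P)$. At $P=P_c$, this bound equals $\hat Q(P_c)$. The triangle inequality then yields

$$
\sqrt{P^2+Q^2}+\lambda P\le N(P_c)+\sqrt{1+E^2}\,(P_c-P)+\lambda P\le N(P_c)+\lambda P_c<B .
$$

So the tangent is a certificate, and points with $P\le P_c$ stay uniformly away from equality. The construction and proofs of Section 5 now apply with $m$ in place of $\sigma_*$.

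**Theorem 5.** *Let a jet satisfy (13), (A), (19) and (20), and let (B) hold for the cruise-climb at the limit speed and full thrust. Then Theorems 3 and 4 hold for that cruise-climb, with $\sigma_*$ replaced by $m$ and*

$$
Q_*=2E\sqrt{\zeta_m(\eta_m-\zeta_m-H)}.
$$

## 7 General Aircraft

By [18], steady cruise cannot be optimal for every aircraft. Theorem 1 still limits what can be gained. Allow any drag law, engine and thrust direction, and let $\mathbf F_\perp$ be the part of $\mathbf F$ normal to $\mathbf v$. Suppose that all operating points satisfy

$$
V|\mathbf F_\perp|+\lambda\,\mathbf v\cdot\mathbf F\le Bf,\qquad \mathbf v\cdot\mathbf F\le\frac{\kappa B}{\lambda}\,f \tag{21}
$$

with $\lambda,B>0$ and $0<\kappa\le1$. The first inequality always implies the second with $\kappa=1$. If a steady level cruise gives equality in the first one, then $B$ is its Breguet factor.

Put $X=\mathbf v\cdot\mathbf F$. Then $V|\mathbf F|$ is at most the length of the plane vector

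$$
(X,\;Bf-\lambda X)=Bf\Big(\frac\kappa\lambda,\;1-\kappa\Big)+\Big(\frac{\kappa B}{\lambda}f-X\Big)(-1,\;\lambda).
$$

Both coefficients on the right are nonnegative. The triangle inequality shows that $(\sqrt{1+\lambda^2},\,\Gamma B)$ is a certificate, where

$$
\Gamma=\sqrt{(1-\kappa)^2+\kappa^2/\lambda^2}+\kappa\sqrt{1+1/\lambda^2}.
$$

Theorem 1 and the estimate $\sqrt{x^2+y}\le x+y/(2x)$ give

**Theorem 6.** *Under (21), every flight with $\Delta\mathbf v=0$ and $\Delta h\ge0$ has $d\le\Gamma B\ell$. For $\kappa<1$,*

$$
\Gamma\le1+\frac{\kappa}{2(1-\kappa)\lambda^2}.
$$

For example, take a speed-limited jet with $p\le m\le1/2$. It satisfies (21) with

$$
\lambda=E,\qquad B=E\eta_m,\qquad \kappa=P_{\max}/\eta_m=(1-p)(p/m)^\alpha .
$$

Let $p=1/3$, $E=17$ and $m=0.4$, so that maximal thrust exceeds cruise drag by 25%. Then no flight with these end conditions exceeds the Breguet range by as much as 0.3%.

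Next, consider any vehicle with thrust along the path about which we know only that

$$
L\le ED,\qquad 0\le VT\le\bar\eta f \tag{22}
$$

for positive constants $E$ and $\bar\eta$. Then (21) holds with $\lambda=E$, $B=E\bar\eta$ and $\kappa=1$, and Theorem 6 gives

$$
d\le\big(1+\sqrt{1+E^2}\big)\,\bar\eta\,\ell. \tag{23}
$$

To see that this constant is sharp, take the ideal vehicle that can realize all points of (22). Let $\tan\theta=1/E$ with $0<\theta<\pi/2$, and fly three phases in a vertical plane, always with $\bar\eta f=VT$.

1. Accelerate from rest to a speed $U$ along a 45° line, at a constant rate $A$ and with $L=ED=W/\sqrt2$. This takes
$$
\bar\eta\,\ell=\frac{U^2}{2g}+\frac{U^2(1+1/E)}{2\sqrt2\,A}.
$$
At the end, the focus is level with the vehicle and lies $U^2/(2g)$ ahead of it.

2. Coast with $\mathbf F=0$ until the path angle is $-\theta/2$. Focus and directrix do not move.

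3. Glide straight with $T=0$ and $L=ED=W\cos(\theta/2)$. The deceleration is the positive constant $g\big(\cos\frac\theta2\tan\theta-\sin\frac\theta2\big)$, so the vehicle comes to rest in finite time. By (4) and (6), the focus moves horizontally forward at the speed $-\sqrt{1+E^2}\;\dot h_e$.

At rest we have $\mathbf z=\mathbf r$. The final altitude is thus the one reached in phase 1, and phase 3 lowers $h_e$ by $U^2/(2g)$. Hence $\Delta\mathbf v=0$, $\Delta h>0$, and

$$
d\ge\big(1+\sqrt{1+E^2}\big)\frac{U^2}{2g}.
$$

Letting $A\to\infty$ proves

**Theorem 7.** *For vehicles with thrust along the path that satisfy (22), every flight with $\Delta\mathbf v=0$ and $\Delta h\ge0$ obeys (23). No smaller constant is valid for this class.*

This constant is larger than Breguet's $E\bar\eta$. A bound like (17) therefore cannot follow from efficiency and lift-to-drag ratio alone.

## 8 Quasi-Steady Flight

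The model of [16] requires $\mathbf F=W\mathbf k$ and lets the velocity change at no cost. Then

$$
W|\dot{\mathbf r}|=V|\mathbf F|,\qquad W\dot h=\mathbf v\cdot\mathbf F .
$$

Theorems 1 and 2 thus hold in this model with $\mathbf r,h$ in place of $\mathbf z,h_e$, and with no condition on the end velocities.

Take $\mu=\nu=0$, $E\ge\sqrt5$, $\rho\sim e^{-h/H}$, $T_{\max}\sim\rho^a$ and $C\sim\rho^b$. The cancellation of altitude observed in [16] means $a=1+2b$, so that $\Lambda(h)$ is constant. A climb at full thrust and constant $T/W$ has $P=H/a$. If $0<H/a<P_{\max}$, we can repeat the construction of Section 5 with $P_{\sigma_*}=H/a$ and a speed proportional to $C$. The result is a quasi-steady climb that attains the bound $d\le\ell\,\hat Q(H/a)$.

Its speed obeys a simple rule. Let $D_0$ be the zero-lift drag and $D_i$ the induced drag. On the curve (11) we have $D_0=\sigma T$ and $D_i=(\sigma-p)T$. Hence

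$$
D_0-D_i=pT=\frac T3 .
$$

The speed assignment of [16] is optimal for a given path at unrestricted thrust. Its stationarity condition is $D_0-3D_i=W\sin\gamma$, which is the same as

$$
D_0-D_i=\frac T2 .
$$

The stationary full-thrust climb of [16, Section 5] also has $P=H/a$. Because the maximizer of $G_P$ is unique, it covers strictly less distance for the same $\ell$ and $\Delta h$.

As $H/\Lambda\to0$, the two climbs have $s\to2/3$ and $s\to3/4$, respectively, and $Q\sim2E\Lambda s\sqrt{1-s}$. The ratio of their ranges tends to

$$
\frac{16}{9\sqrt3}\approx1.026 .
$$

In the notation of [16], the pressure ratio in this limit should be $\sqrt2\,R_{L/D}$ instead of $\sqrt3\,R_{L/D}$. This agrees with the classical steady value for a fixed engine setting [13].

## 9 Conclusion

Following the focus of the ballistic parabola turns a static inequality into a range bound for all flights. For the jet model of Section 2 under (13), this makes Breguet's formula an upper bound for flights that regain their altitude and velocity. Under (A) and (B), it identifies the cruise-climb as the unique global optimum for its end conditions. For aircraft given by tables, (7) and (21) can be tested directly on the operating points.

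The optimal climb from an airport and the optimal descent to one are not determined here, although Theorems 2 and 4 constrain them. Exact optimality under a speed limit that violates (20) also remains open, as do the effects of wind and of the curvature of the Earth.
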